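# A Conditional Statistical–Computational Gap for Inference in High-Dimensional Generalized Linear Models with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals for one coefficient of an $s$-sparse generalized linear model (GLM) in dimension $p$. There are $n_0$ target observations and $K$ auxiliary studies, each at least as large as the target, with $N$ observations in total. The contrasts are $h$-sparse, $h\le s$. The designs are sub-Gaussian with well-conditioned Hessians and are otherwise unknown and unrelated. When $s\log p/N+h\log p/n_0$ is small and $s^2\le p^{1-\epsilon}$, we determine the minimax length. It shows that root-$n_0$ inference does not require the condition $sh\ll n_0$ imposed, up to logarithms, by the existing theory.

We then give evidence that this condition is a computational barrier. We construct intervals computable in time $p^{O(t)}$. For studies of comparable size and sufficiently large $p$, their length is matched by lower bounds for sums of statistics that each involve $t$ covariates. For linear and logistic models with equal study sizes, $h^2\ge N$ and sufficiently large $p$, we prove more under the $k$-part bipartite planted clique conjecture: no polynomial-time interval improves on ours by a polynomial factor. The best polynomial-time length can then be about the square root of the minimax length.

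**Keywords:** Covariate shift, debiased estimator, minimax length, planted clique, transfer learning.

## 1 Introduction

In a single study with $n_0$ observations and an unknown design, a regression coefficient admits a confidence interval of length $n_0^{-1/2}$ essentially only when $s\log p\lesssim\sqrt{n_0}$ (Cai and Guo, 2017). Many biomedical studies are too small to meet this requirement. One reason to borrow data from related studies is to relax it.

We consider the setting of Li, Zhang, Cai and Li (2021). The target study follows a GLM with an $s$-sparse coefficient vector $\beta\in\mathbb R^p$. The $k$-th auxiliary study has coefficient vector $w^{(k)}=\beta+\delta^{(k)}$, where the contrast $\delta^{(k)}$ is exactly or approximately $h$-sparse. Each study has its own covariate distribution. Those authors showed that their debiased TransGLM estimator of $\beta_j$ is asymptotically normal when, up to factors of $\log n_0$,

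$$s\log p\ll\sqrt N\qquad\text{and}\qquad sh\log^2p\ll n_0. \tag{1}$$

The first condition weakens as auxiliary data accumulate. The second does not involve $N$, so no amount of auxiliary data relaxes it. We ask how short a valid interval can be, and whether the second condition is due to their method, to a lack of information, or to the cost of computation.

### 1.1 Related work

Debiasing was developed by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The single-study minimax length $n_0^{-1/2}+s\log p/n_0$ is due to Cai and Guo (2017), and convex programs attain it. Cai, Guo and Ma (2023) treat binary outcomes.

Minimax estimation under transfer was studied by Li, Cai and Li (2022), Tian and Feng (2023) and He et al. (2024). Tian and Feng also construct intervals, assuming that the Hessians of the studies are similar. Meng and Li (2026) bound the length of honest intervals from below in terms of the discrepancies in the coefficient of interest. When these are unrestricted, their bound is $n_0^{-1/2}$. For unrelated Hessians and many studies, (1) is the weakest published condition that we know of.

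Planted clique reductions in statistics go back to Berthet and Rigollet (2013). The closest computational result is that of Xie and Huang (2026). They give low-degree evidence, and a reduction from sparse canonical correlation analysis, for a barrier in testing functionals with general loadings in one study. Our functional is a single coordinate, and the barrier arises from combining many studies.

### 1.2 Our contributions

Define

$$T=\frac{h\log p}{n_0},\qquad U=\frac{s\log p}{N},\qquad R=\sqrt{T+U},\qquad \kappa=1\wedge\sqrt{\frac{s\log p}{n_0}},$$

and, for an integer $1\le t\le s$,

$$\rho_*=n_0^{-1/2}+T+\kappa\sqrt U,\qquad \Gamma_t=\kappa\sqrt T\,\Big(1\wedge\sqrt{sT/t}\Big),\qquad \rho_t=\rho_*+\Gamma_t. \tag{2}$$

Note that $\Gamma_s\le T$, so $\rho_s\asymp\rho_*$. Under Conditions 3.1–3.3 below we prove four results.

1. There is a valid interval of length $O(\rho_t)$ computable in time $p^{O(t)}$. The sparsity $s$ may exceed the size of every individual study.
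2. If $s^2\le p^{1-\epsilon}$, the minimax length is of order $\rho_*$. Thus the second condition in (1) is statistically unnecessary. The first is sharp in order when $s\log p\le n_0$.
3. Suppose the studies have comparable sizes and $s^2+Kh^2\le p^{1-\epsilon}$. Then sums of statistics that each involve $t$ covariates fail to detect a coefficient of order $\Gamma_t$, in the sense of Theorem 5.1. For fixed $t$, this places the threshold for root-$n_0$ inference at $sh(\log p)^{3/2}\asymp n_0$, which is the second condition in (1) up to logarithms.
4. Consider linear or logistic models with equal study sizes, $h^2\ge N$, $(s+Kh)^2\le p^{1-\epsilon}$ and $p$ polynomial in $n_0$. Under the $k$-part bipartite planted clique conjecture, no polynomial-time valid interval has length $n_0^{-\epsilon}\rho_1$.

The fourth result covers all polynomial-time procedures, but it does not reach the root-$n_0$ regime. In that regime our evidence for hardness is the third result, which concerns a restricted class of statistics.

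### 1.3 Organization

Section 2 gives the estimator, and Section 3 describes its error. Section 4 constructs intervals and determines the minimax length. Section 5 contains the computational lower bounds. All proofs are in the supplementary materials that follow the references.

### 1.4 Notation

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the link $\psi$ and on the fixed numbers $A,B,\alpha,\epsilon$ introduced below. We fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. The $j$-th basis vector is $e_j$, and $v_I$ is $v$ with the entries outside $I$ set to zero.

The map $\mathcal H_r$ keeps the $r$ entries of largest magnitude. Let $\|v\|_{(r)}=\|\mathcal H_rv\|_2$ and $\|v\|_{[h]}=\|v\|_2\vee h^{-1/2}\|v\|_1$. Separating the $h$ largest entries of $\xi$ from the others gives

$$|\xi^\top v|\le 2\|\xi\|_{(h)}\|v\|_{[h]}. \tag{3}$$

Let $\mathcal N_r$ be obtained by rounding all $r$-sparse unit vectors to the grid $(4\sqrt r)^{-1}\mathbb Z^p$ and normalizing. Then $|\mathcal N_r|\le p^{Cr}$ and $\|v\|_{(r)}\le2\max_{u\in\mathcal N_r}u^\top v$.

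Running times follow the usual conventions of real arithmetic, exact Gaussian sampling and exact solution of convex programs.

## 2 Transfer learning via joint bias correction

### 2.1 Model setup

Let $\nu$ be a probability measure on $\mathbb R$ and $\psi(a)=\log\int e^{ay}\nu(dy)$. The studies $k=0,\dots,K$ are independent. Study $k$ consists of $n_k$ i.i.d. pairs $(x,y)$ with conditional law

$$y\mid x\ \sim\ \exp\{y\,x^\top w^{(k)}-\psi(x^\top w^{(k)})\}\,\nu(dy), \tag{4}$$

where $w^{(0)}=\beta$. This includes logistic regression and linear regression with unit noise variance. Put $N=\sum_{k=0}^Kn_k$ and $\lambda=\sqrt{\log p/n_0}$. For integers $s$ and $h$ we assume

$$\|\beta\|_0\le s,\qquad \max_k\sum_{j=1}^p\big(1\wedge|\delta^{(k)}_j|/\lambda\big)\le h. \tag{5}$$

The second bound is the capped-$\ell_1$ sparsity of Zhang and Zhang (2014). It holds for $h$-sparse contrasts. It also holds for the $\ell_q$-balls of Li et al. (2021), $0\le q\le1$, whenever their quantity $T_{n_0,q}$ is at most $T$. All our lower bounds use exactly $h$-sparse contrasts.

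### 2.2 Rationale from the score equations

Debiasing on the target leaves a bias of about $\lambda\|\hat\beta-\beta\|_1$. Errors in the estimated contrasts have $\ell_2$-norm about $\sqrt T$. The Hessians of the auxiliary studies can spread these errors over the $s$ coordinates of $\beta$, which gives an $\ell_1$-error of $\sqrt{sT}$. This accounts for the second condition in (1).

We reduce the spread error by correcting all studies jointly along a direction $u$. The remaining bias in that direction is of order $R^2$. Correcting along every $t$-sparse direction leaves a bias of $\sqrt{s/t}\,R^2$ on any $s$ coordinates, so a larger $t$ trades time for accuracy.

### 2.3 Estimation of the target parameter

Let $m=\lfloor n_0/4\rfloor$. Cut every study into as many pieces of size $4m$ as possible and discard the remainder. In the algorithms and their analysis, $k=0,\dots,L-1$ indexes these pieces, piece $0$ is the target, and $\operatorname{avg}_k$ is the average over pieces. If every $n_k\ge n_0$, then $M:=Lm\asymp N$.

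Split each piece into four folds of size $m$. Write $\mathbb P_k^f$ for the sample average over fold $f$ of piece $k$, and let $\ell(w)=\psi(x^\top w)-y\,x^\top w$. An infeasible program returns zero.

**Algorithm 1: transfer learning with $t$-sparse corrections**

*Input:* the data, the bounds $s$ and $h$, an integer $t\le s$ and a constant $A$.

*Step 1.* Let $(\bar w_k)$ minimize
$$\operatorname{avg}_k\mathbb P_k^1\ell(w_k)+AR\big\{s^{-1/2}\operatorname{avg}_k\|w_k\|_1+h^{-1/2}\operatorname{avg}_{k,l}\|w_k-w_l\|_1\big\}.$$
Let $o$ be a coordinatewise median of $\bar w_0,\dots,\bar w_{L-1}$.

*Step 2.* For each $k$, let $\check w_k$ minimize $\mathbb P_k^2\ell(w)+ARh^{-1/2}\|w-o\|_1$. Set
$$\tilde\beta=\mathcal H_s\check w_0,\qquad \tilde w_k=\tilde\beta+\mathcal H_h(\check w_k-\check w_0).$$
If $sR^2>t$, output $\hat\beta=\tilde\beta$ and stop.

*Step 3.* Let $\hat H_k=\mathbb P_k^3[\ddot\psi(x^\top\tilde w_k)xx^\top]$. For each $u\in\mathcal N_t$, find the array $(\gamma_k)$ of least Euclidean norm such that $\xi_k=\hat H_k\gamma_k-u$ satisfies
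$$\|\operatorname{avg}_k\xi_k\|_{(s)}\le AR,\qquad \operatorname{avg}_k\|\xi_k\|_{(h)}\le AR,\qquad \operatorname{avg}_k\mathbb P_k^3(x^\top\gamma_k)^2\le A. \tag{6}$$
Set $f(u)=\operatorname{avg}_k\mathbb P_k^3[x^\top\gamma_k\{y-\dot\psi(x^\top\tilde w_k)\}]$.

*Step 4.* Let $\hat z$ minimize $\max_{u\in\mathcal N_t}|u^\top z-f(u)|$ over $z\in\mathbb R^p$. Output $\hat\beta=\mathcal H_s(\tilde\beta+\hat z)$.

All these programs are convex. The running time is $p^{O(t)}$ when $N$ is polynomial in $p$.

Several components have precedents. Fusion penalties appear in He et al. (2024) and Li and Li (2026). Robust coordinatewise centering followed by a local correction appears in Xu and Bastani (2021) and Huang et al. (2023). For $t=1$, Step 3 is related to the averaged debiased Lasso of Lee et al. (2017). Searching over $t$-sparse directions is used for sparse principal components by Ding et al. (2024).

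## 3 Theoretical guarantees for estimation

Let $B$ be a fixed constant, sufficiently large in terms of $\psi$.

**Condition 3.1** (Link). *For some $C_\psi$ and all $a,b\in\mathbb R$, we have $0<\ddot\psi(a)\le C_\psi$ and $|\log\ddot\psi(a)-\log\ddot\psi(b)|\le C_\psi|a-b|$.*

**Condition 3.2** (Designs). *In each study, $x$ has sub-Gaussian norm at most $B$. The matrix $H_k(w)=\mathbb E[\ddot\psi(x^\top w)xx^\top]$ satisfies $\Lambda_{\min}(H_k(w^{(k)}))\ge1/B$.*

**Condition 3.3** (Sizes). *We have $2\le h\le s\le p$, $\min_kn_k\ge n_0$, $N\le p^B$, and $R^2\le c_0$ for a sufficiently small constant $c_0$.*

Throughout, $A$ is sufficiently large in terms of $\psi$ and $B$, and $c_0$ is chosen last. A small $c_0$ forces both $n_0$ and $p$ to be large. If only $Kn_0\le N/2$ is known, discarding the studies smaller than the target loses at most half the data.

Let $\Theta(s,h)$ be the set of all joint laws satisfying (4), (5) and Condition 3.2. The Hessians need not be similar, and their inverses need not be sparse.

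**Theorem 3.1** (Structure of the estimation error). *Assume Conditions 3.1 and 3.3, and let $1\le t\le s$. Under every law in $\Theta(s,h)$, with probability at least $1-C/p-C/n_0$, we can write $\hat\beta-\beta=\mathbf a+\mathbf b$ with*

$$\|\mathbf a\|_{[h]}\lesssim R,\qquad \|\mathbf b\|_0\le2s,\qquad \|\mathbf b\|_2\lesssim\eta_t:=\sqrt U+\sqrt T\Big(1\wedge\sqrt{sT/t}\Big).$$

Every $t$ gives $\|\hat\beta-\beta\|_2^2\lesssim U+T$, so this bound costs only polynomial time. The extra computation improves the $\ell_1$-bound. If $t=s$ and $s\log p\le n_0$, then

$$\|\hat\beta-\beta\|_1\lesssim s\sqrt{\log p/N}+h\sqrt{\log p/n_0}.$$

The corresponding bound of Li et al. (2021) has $\sqrt{sh}$ in place of $h$.

## 4 Inference for the target parameters

### 4.1 A debiased estimator

We use the last target fold and a variant of the program of Javanmard and Montanari (2014).

**Algorithm 2: debiased estimator of $\beta_j$**

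*Step 1.* Let $\hat H=\mathbb P_0^4[\ddot\psi(x^\top\hat\beta)xx^\top]$. Let $\hat\gamma$ minimize $\gamma^\top\hat H\gamma$ subject to
$$\|\hat H\gamma-e_j\|_\infty\le A\lambda,\qquad \mathbb P_0^4(x^\top\gamma)^4\le A. \tag{7}$$

*Step 2.* Output $\hat V_j=\hat\gamma^\top\hat H\hat\gamma$ and
$$\hat\beta_j^{(db)}=\hat\beta_j+\mathbb P_0^4[x^\top\hat\gamma\{y-\dot\psi(x^\top\hat\beta)\}].$$

### 4.2 Asymptotic normality

**Theorem 4.1** (Inference in time $p^{O(t)}$). *Assume Conditions 3.1 and 3.3, and let $1\le t\le s$. Under every law in $\Theta(s,h)$, we have $\hat\beta_j^{(db)}-\beta_j=z_j+rem_j$, where*

$$|rem_j|\lesssim T+\kappa\sqrt U+\Gamma_t,\qquad \hat V_j\asymp1$$

*with probability at least $1-C/p-C/n_0$, and*

$$\sup_{a\in\mathbb R}\Big|\Pr\Big(z_j\le a\sqrt{\hat V_j/m}\Big)-\Phi(a)\Big|\lesssim R+1/p.$$

*Consequently, for a suitable $C$, the interval $\hat\beta_j^{(db)}\pm C\rho_t$ has coverage at least $1-\alpha$ over $\Theta(s,h)$.*

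With $t=s$, the statistic $\sqrt{m/\hat V_j}\,(\hat\beta_j^{(db)}-\beta_j)$ is therefore asymptotically standard normal as soon as

$$h\log p\ll\sqrt{n_0}\qquad\text{and}\qquad s\log p\ll\sqrt N\vee(N/n_0). \tag{8}$$

With $t=1$ the procedure runs in polynomial time, and the same conclusion holds if also

$$sh(\log p)^{3/2}\ll n_0. \tag{9}$$

Condition (1) implies both (8) and (9).

### 4.3 Minimax length

Call an interval for $\beta_j$ *valid* if its coverage is at least $1-\alpha$ throughout $\Theta(s,h)$. Its *maximal length* is the supremum of its expected length over $\Theta(s,h)$.

**Theorem 4.2** (Minimax length). *Assume Conditions 3.1 and 3.3, and $s^2\le p^{1-\epsilon}$. The infimum of the maximal length over all valid intervals is of order*

$$\rho_*=\frac1{\sqrt{n_0}}+\frac{h\log p}{n_0}+\min\Big\{\frac{s\log p}{\sqrt{Nn_0}},\ \sqrt{\frac{s\log p}{N}}\Big\}.$$

Under these assumptions, length $O(n_0^{-1/2})$ is attainable if and only if (8) holds with $\lesssim$ in place of $\ll$. The product $sh$ does not appear. Taking $h=s$ recovers the single-study rate.

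## 5 Computational limits of inference

The polynomial-time length $\rho_1$ exceeds $\rho_*$ by $\Gamma_1$. This term matters only if $T\gg U$, which for studies of comparable size means $K\gg s/h$.

### 5.1 Statistics of low coordinate degree

A *column* is the collection of values of one covariate in all studies. A statistic has *coordinate degree at most $t$* if it is a finite sum of terms, each depending on the responses and on at most $t$ columns. The terms are arbitrary, apart from being square-integrable under the reference law $Q$ below. This class contains all polynomials of degree $t$. Such classes are used as a model for computation in time about $p^t$ (Hopkins, 2018; Kunisky, 2024).

**Theorem 5.1** (Lower bound at coordinate degree $t$). *Assume Conditions 3.1 and 3.3, $\max_kn_k\le Bn_0$, and $s^2+Kh^2\le p^{1-\epsilon}$. Let $1\le t\le s$. There are mixtures $P_+$ and $P_-$ of laws in $\Theta(s,h)$, with $\beta_j=\pm c\Gamma_t$ respectively, and a law $Q$ with covariates independent of responses, such that*

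$$|\mathbb E_{P_\pm}F-\mathbb E_QF|\le Cp^{-\epsilon/4}\sqrt{\operatorname{Var}_QF}$$

*for every $F$ of coordinate degree at most $t$. In logistic regression, every such $F$ also satisfies*

$$\sup_{\Theta(s,h)}\mathbb E(F-\beta_j)^2\gtrsim\Gamma_t^2.$$

The separation $\Gamma_t$ matches Theorem 4.1 for every $t$, including the logarithmic factors. For fixed $t$, we have $\sqrt{n_0}\,\Gamma_t\to\infty$ whenever $sh(\log p)^{3/2}\gg n_0$, which is the reverse of (9).

For example, let every study have size $n$, and take $s\asymp n^{0.9}$, $h\asymp n^{0.4}$, $K=n$ and $p=n^3$. The minimax length is of order $n^{-1/2}$. Yet $\Gamma_t$ is $n^{-0.35}$, up to logarithms, for all $t\le n^{0.3}$.

Bounds of this type do not by themselves exclude all efficient algorithms (see Buhai et al., 2025). We therefore also give a reduction.

### 5.2 Polynomial-time confidence intervals

Consider a binary matrix with $d$ rows whose columns form $G$ groups of size $l$. Under the null hypothesis, its entries are independent fair bits. Under the alternative, $r$ rows and one column from each group are chosen uniformly, and the entries at their intersections are set to one.

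**Condition 5.1** ($k$-part bipartite planted clique). *Suppose $d$ and $Gl$ tend to infinity and are polynomial in one another, $r^2=o(d)$, and $G=o(l)$. Then no randomized polynomial-time test has a sum of error probabilities with limit superior less than one.*

This unproved hypothesis is the $k$-part bipartite case of Conjecture 2.3 of Brennan and Bresler (2020).

**Theorem 5.2** (Conditional optimality in polynomial time). *Assume Condition 5.1. Consider linear or logistic regression along a sequence with $n_0=\dots=n_K=n\to\infty$ that satisfies Condition 3.3 and*

$$h^2\ge N,\qquad (s+Kh)^2\le p^{1-\epsilon},\qquad p\le n^B.$$

*No randomized polynomial-time procedure gives, for all large $n$, a valid interval of maximal length at most $n^{-\epsilon}\rho_1$.*

For example, take $s=n$, $h=\lceil n^{3/4}\rceil$, $K+1=\lfloor\sqrt n\rfloor$ and $p=n^3$. Up to logarithms, the minimax length is $n^{-1/4}$, and our polynomial-time interval has length $n^{-1/8}$. Under Condition 5.1, the exponent $1/8$ cannot be improved in polynomial time. This quadratic gap is the largest possible in the setting of Theorem 4.2, because $\rho_1\le\rho_*+\sqrt T\lesssim\sqrt{\rho_*}$.

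Two questions remain open. We have no reduction in the regime (8). We also have not determined the polynomial-time rate when the auxiliary studies are much larger than the target.

# Supplementary materials

## A Proofs of the upper bounds

### A.1 Preliminaries

Let $\varepsilon=y-\dot\psi(x^\top w^{(k)})$. By (4), $\mathbb E(e^{a\varepsilon}\mid x)\le e^{C_\psi a^2/2}$. Condition 3.1 makes $\ddot\psi$ Lipschitz with constant $C_\psi^2$. Hence

$$|\dot\psi(a+z)-\dot\psi(a)-\ddot\psi(a)z|\le Cz^2,\qquad \|H_k(w)-H_k(w')\|_{op}\le C\|w-w'\|_2. \tag{10}$$

In particular, $\Lambda_{\min}(H_k(w))\ge1/(2B)$ whenever $\|w-w^{(k)}\|_2\lesssim R$.

Put $\phi(z)=z^2\wedge|z|$. Taylor's formula with integral remainder, together with $\ddot\psi(a+r)\ge e^{-C_\psi}\ddot\psi(a)$ for $|r|\le1$, gives

$$\psi(a+z)-\psi(a)-\dot\psi(a)z\ge c_\psi\ddot\psi(a)\phi(z),\qquad c_\psi=e^{-C_\psi}/2. \tag{11}$$

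If $\Lambda_{\min}(H_k(w))\ge1/(2B)$, then for every $v$,

$$\mathbb E[\ddot\psi(x^\top w)\phi(x^\top v)]\ge c\,\phi(\|v\|_2). \tag{12}$$

For unit $v$, this follows from $z^2\le D\phi(z)+z^4/D^2$ with a large constant $D$. The general case follows from $\phi(rz)\ge\phi(r)\phi(z)$.

We use Bernstein's inequality in the following form. Take an average of $n$ independent centered variables with bounded sub-exponential norms, and let $q\ge1$. Its $L^q$-norm is at most $C(\sqrt{q/n}+q/n)$. Its absolute value obeys the same bound with probability at least $1-2e^{-q}$.

### A.2 The initial estimators

**Lemma A.1.** *Let $w_k^\circ$ be nonrandom vectors with $\|w_k^\circ-w^{(k)}\|_2\lesssim R$. Each of the following holds with probability at least $1-p^{-B-1}$.*

*(i) If every $w_k^\circ$ is $2s$-sparse and every $w_k^\circ-w_l^\circ$ is $2h$-sparse, then $\operatorname{avg}_k\phi(\|\bar w_k-w_k^\circ\|_2)\lesssim R^2$.*

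*(ii) If $k$ and $o$ are fixed and $w_k^\circ-o$ is $9h$-sparse, then $\|\check w_k-w_k^\circ\|_2\lesssim R$.*

*Proof.* We use the convexity and contraction argument of van de Geer (2008). In case (i) set $o=0$. In case (ii), averages run over the single index $k$. Both penalties have the form $\mathcal P(w-o)$ for a norm $\mathcal P$.

An $r$-sparse vector $z$ satisfies $\|z+v\|_1-\|z\|_1\ge\|v\|_1-2\sqrt r\|v\|_2$. Therefore

$$\mathcal P(w^\circ-o+v)-\mathcal P(w^\circ-o)\ge\mathcal P(v)-CAR\operatorname{avg}_k\|v_k\|_2. \tag{13}$$

Let $f\in\{1,2\}$ be the fold in use. By (11), the increase in the loss from $w^\circ$ to $w^\circ+v$ is at least

$$\mathcal E(v)=\operatorname{avg}_k\mathbb P_k^f\big[\{\dot\psi(x^\top w_k^\circ)-y\}x^\top v_k+c_\psi\ddot\psi(x^\top w_k^\circ)\phi(x^\top v_k)\big].$$

By (12) and the Lipschitz property of $\dot\psi$,

$$\mathbb E\mathcal E(v)\ge c\operatorname{avg}_k\phi(\|v_k\|_2)-CR\operatorname{avg}_k\|v_k\|_2. \tag{14}$$

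We next bound $Z=\sup_{\mathcal P(v)\le\tau}|\mathcal E(v)-\mathbb E\mathcal E(v)|$ for a fixed $\tau>0$. For an array $(g_k)$, define

$$W(g)=\sqrt s\,\|\operatorname{avg}_kg_k\|_\infty+\sqrt h\max_k\|g_k\|_\infty,$$

omitting the first term in case (ii). Then $|\operatorname{avg}_kg_k^\top v_k|\le\mathcal P(v)W(g)/(AR)$. In case (i), this follows by writing $v_k=\bar v+(v_k-\bar v)$ with $\bar v=\operatorname{avg}_kv_k$ and applying Jensen's inequality.

Let $q=(B+1)\log p$. Suppose each $g_k$ is a centered fold average of vectors whose coordinates have bounded sub-exponential norms. Each maximum in $W$ has at most $e^q$ terms, so Bernstein's inequality gives $\|W(g)\|_{L^q}\le CR$.

This bound applies directly to the linear part of $\mathcal E$. For the other part, the maps $z\mapsto\ddot\psi(x^\top w_k^\circ)\phi(z)$ are $2C_\psi$-Lipschitz and vanish at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the $L^q$-norm of its supremum by a constant times that of $\sup_{\mathcal P(v)\le\tau}|\operatorname{avg}_k\mathbb P_k^f[\sigma x^\top v_k]|$, where the $\sigma$ are independent signs.

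Hence $\|Z\|_{L^q}\le C\tau/A$, with $C$ depending only on $\psi$ and $B$. For large $A$, Markov's inequality gives $Z\le\tau/4$ with probability at least $1-e^{-q}$.

On this event, suppose $\mathcal P(v)\le\tau$ and the objective at $w^\circ+v$ is no larger than at $w^\circ$. Then (13) and (14) give

$$\mathcal P(v)+c\operatorname{avg}_k\phi(\|v_k\|_2)\le\tau/4+C'R\operatorname{avg}_k\|v_k\|_2.$$

Since $R$ is small, $C'Rr\le(c/2)\phi(r)+C''R^2$ for all $r\ge0$. With the choice $\tau=4C''R^2$, we obtain

$$\mathcal P(v)+(c/2)\operatorname{avg}_k\phi(\|v_k\|_2)\le\tau/2.$$

If a minimizer $w^\circ+v$ had $\mathcal P(v)>\tau$, convexity would make this inequality apply to $\tau v/\mathcal P(v)$, which is impossible. So it applies to every minimizer, and both claims follow. ∎

**Lemma A.2.** *With probability at least $1-2/p$, we have $w^{(k)}-\tilde w_k=\Delta+d_k$ for all $k$, where $\Delta=\beta-\tilde\beta$ is $2s$-sparse and $\|\Delta\|_2+\max_k\|d_k\|_{[h]}\lesssim R$.*

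*Proof.* Let $\delta_k^\circ$ keep the entries of $\delta^{(k)}$ of magnitude at least $\lambda$. By (5), it is $h$-sparse and $\|\delta^{(k)}-\delta_k^\circ\|_{[h]}\le\sqrt T$.

Apply Lemma A.1(i) with $w_k^\circ=\beta+\delta_k^\circ$, and put $v_k=\bar w_k-w_k^\circ$. Call $k$ *good* if $\|v_k\|_2\le1$. At most a fraction $CR^2\le1/8$ of the indices are not good.

Let $I$ be the set of coordinates at which more than one eighth of the $\delta_k^\circ$ are nonzero. Then $|I|\le8h$. Fix $i\notin I$. Since $o_i$ is a median, at least half of the indices $k$ satisfy $|\bar w_{ki}-\beta_i|\ge|o_i-\beta_i|$. At least a quarter of all indices satisfy this, are good, and have $\delta_{ki}^\circ=0$. Summing over $i\notin I$ gives

$$\|(o-\beta)_{I^c}\|_2^2\le4\operatorname{avg}_k\|v_k\|_2^2\,\mathbb 1(k\text{ good})\lesssim R^2.$$

Now condition on the first folds. The vector $\beta+\delta_k^\circ+(o-\beta)_{I^c}$ is within $CR$ of $w^{(k)}$. It differs from $o$ by $\delta_k^\circ+(\beta-o)_I$, which is $9h$-sparse. Lemma A.1(ii) and a union bound over $L\le p^B$ pieces give $\max_k\|\check w_k-w^{(k)}\|_2\lesssim R$.

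Finally, $\|\mathcal H_rz-v\|_2\le2\|z-v\|_2$ whenever $v$ is $r$-sparse. This gives $\|\Delta\|_2\lesssim R$. It also shows that the $2h$-sparse vector $\delta_k^\circ-\mathcal H_h(\check w_k-\check w_0)$ has $\ell_2$-norm $O(R)$. Adding $\delta^{(k)}-\delta_k^\circ$ to this vector gives $d_k$. ∎

### A.3 Proof of Theorem 3.1

Considering the cases $T\le U$ and $T>U$ separately shows that

$$R\wedge\big(\sqrt{s/t}\,R^2\big)\lesssim\eta_t. \tag{15}$$

If $sR^2>t$, the minimum equals $R$, and we take $\mathbf a=0$ and $\mathbf b=-\Delta$. Now suppose $sR^2\le t$. Condition on the first two folds, within the event of Lemma A.2.

*Feasibility of (6).* Take $\gamma_k=H_k(\tilde w_k)^{-1}u$, which has norm at most $2B$. For fixed unit vectors $(v_k)$, the quantity $\operatorname{avg}_kv_k^\top\xi_k$ is an average of $M$ independent centered variables with bounded sub-exponential norms.

Take a union bound over $u\in\mathcal N_t$ and over two families of arrays: those with all $v_k$ equal to one element of $\mathcal N_s$, and those with arbitrary $v_k\in\mathcal N_h$. The logarithm of the number of choices is at most $C(s+Lh)\log p\lesssim MR^2$. So all these averages are $O(R)$ with probability at least $1-1/p$. The two families yield the first two constraints. The third follows from Bernstein's inequality and $t\log p\lesssim M$.

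*Accuracy of $f(u)$.* Let $(\gamma_k)$ now be the array selected in Step 3, and put $\bar d=\operatorname{avg}_kd_k$. By (10),

$$f(u)-u^\top(\Delta+\bar d)=\operatorname{avg}_k\mathbb P_k^3[x^\top\gamma_k\,\varepsilon]+(\operatorname{avg}_k\xi_k)^\top\Delta+\operatorname{avg}_k\xi_k^\top d_k+\operatorname{avg}_k\mathbb P_k^3[x^\top\gamma_k\,r_k(x)],$$

where $|r_k(x)|\le C\{x^\top(\Delta+d_k)\}^2$.

The $\gamma_k$ do not depend on the responses in the third folds. Given the covariates, the first term is therefore sub-Gaussian with variance proxy $C_\psi A/M$. It is $O(\sqrt{t\log p/N})$ for all $u\in\mathcal N_t$ with probability at least $1-1/p$.

The second and third terms are $O(R^2)$ by (3), (6) and Lemma A.2.

By Chebyshev's inequality, $\operatorname{avg}_k\mathbb P_k^3\{x^\top(\Delta+d_k)\}^4\lesssim R^4$ with probability at least $1-C/M$. This event does not involve $u$. On it, the Cauchy–Schwarz inequality and the last constraint in (6) bound the fourth term by $CR^2$.

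Let $\zeta=\hat z-\Delta-\bar d$. The definition of $\hat z$ and the net property give $\|\zeta\|_{(t)}\lesssim\sqrt{t\log p/N}+R^2$. By (15),

$$\|\zeta\|_{(2s)}\le\sqrt{2s/t}\,\|\zeta\|_{(t)}\lesssim\sqrt U+\sqrt{s/t}\,R^2\lesssim\eta_t.$$

*Thresholding.* We have $\hat\beta=\mathcal H_s(\beta+v)$ with $v=\bar d+\zeta$. Let $\hat S$ be the set of $s$ retained coordinates, and let $S\supseteq\operatorname{supp}\beta$ have size $s$. Fix a bijection $\pi:S\setminus\hat S\to\hat S\setminus S$.

The error $\hat\beta-\beta$ equals $v$ on $\hat S$ and vanishes outside $S\cup\hat S$. For $i\in S\setminus\hat S$, we have $|\beta_i+v_i|\le|v_{\pi(i)}|$, so $|\hat\beta_i-\beta_i|\le|v_i|+|v_{\pi(i)}|$.

Split each coordinate of the error into a part bounded by the corresponding terms of $|\bar d|$ and a part bounded by those of $|\zeta|$. This gives $\mathbf a$ and $\mathbf b$ supported on $S\cup\hat S$, with $\|\mathbf a\|_{[h]}\le2\|\bar d\|_{[h]}\lesssim R$ and $\|\mathbf b\|_2\le2\|\zeta\|_{(2s)}\lesssim\eta_t$. ∎

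### A.4 Proof of Theorem 4.1

Condition on the first three folds, within the event of Theorem 3.1. Write $\mathbb P=\mathbb P_0^4$ and $v=\hat\beta-\beta$, so that $\|v\|_2\lesssim R$.

By the Bernstein and Chebyshev inequalities, the following hold with probability at least $1-1/p-C/m$. The vector $H_0(\hat\beta)^{-1}e_j$ satisfies (7), and

$$\mathbb P(x^\top v)^4\lesssim R^4,\qquad \mathbb P(x^\top\mathbf b)^2\lesssim\|\mathbf b\|_2^2,\qquad \hat H_{jj}\lesssim1.$$

This event does not involve the responses in the fourth fold. On it, (7) gives $\hat V_j\le C_\psi\sqrt A$ and $1/4\le(e_j^\top\hat H\hat\gamma)^2\le\hat H_{jj}\hat V_j$. Hence $\hat V_j\asymp1$.

Set $z_j=\mathbb P[x^\top\hat\gamma\,\varepsilon]$ and $\xi=\hat H\hat\gamma-e_j$. By (10) and the Cauchy–Schwarz inequality,

$$|rem_j|\le|\xi^\top\mathbf a|+|\xi^\top\mathbf b|+CR^2.$$

The first term satisfies $|\xi^\top\mathbf a|\lesssim\lambda\sqrt h\,R\le R^2$. The second obeys two bounds:

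$$|\xi^\top\mathbf b|\lesssim\lambda\sqrt s\,\|\mathbf b\|_2,\qquad |\xi^\top\mathbf b|\le(\hat V_j\,\mathbf b^\top\hat H\mathbf b)^{1/2}+\|\mathbf b\|_2\lesssim\|\mathbf b\|_2.$$

Thus $|rem_j|\lesssim R^2+\kappa\eta_t$. Since $\sqrt U\le\kappa$, this is at most a constant times $T+\kappa\sqrt U+\Gamma_t$.

Now condition also on the covariates of the fourth fold. Then $z_j$ is an average of independent centered variables. Its variance is $V/m$, where $V=\mathbb P[\ddot\psi(x^\top\beta)(x^\top\hat\gamma)^2]$. By (7),

$$|V-\hat V_j|\lesssim\{\mathbb P(x^\top\hat\gamma)^4\}^{1/2}\{\mathbb P(x^\top v)^2\}^{1/2}\lesssim R.$$

The average third absolute moment of the summands is at most $CA^{3/4}$. The Berry–Esseen theorem gives a Kolmogorov distance $O(m^{-1/2})$ when $z_j$ is standardized by $V$. Replacing $V$ by $\hat V_j$ adds $O(R)$. Since $m^{-1/2}\lesssim R$, adding the failure probabilities proves the normal approximation. The coverage statement follows when $c_0$ is small. ∎

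## B Proofs of the lower bounds

Take $j=1$ without loss of generality.

### B.1 A family of designs

Let $\tilde y=y-\dot\psi(0)$. For $0\le\tau\le1/(4C_\psi)$, define $\nu_\tau(dy)\propto e^{\tau\tilde y^2/2}\nu(dy)$.

Under $\nu$, the variable $\tilde y$ is sub-Gaussian with variance proxy $C_\psi$, so $\mathbb E_\nu e^{\tilde y^2/(4C_\psi)}\le\sqrt2$. The normalizing constant of $\nu_\tau$ is at least one. Jensen's inequality then gives

$$\mathbb E_{\nu_\tau}e^{a\tilde y^2}\le e^{Ca}\qquad\text{for }0\le a\le1/(8C_\psi). \tag{16}$$

Let $\mathsf P(w,\Sigma)$ be the law under which

$$y\sim\nu_{w^\top\Sigma w},\qquad x\mid y\sim N(\tilde y\,\Sigma w,\Sigma).$$

Its density with respect to $dx\,\nu(dy)$ is proportional to $\exp(-x^\top\Sigma^{-1}x/2+\tilde y\,x^\top w)$. Hence $y\mid x$ follows (4) exactly, with coefficient vector $w$.

Suppose the eigenvalues of $\Sigma$ lie in $[1/2,2]$ and $\|w\|_2$ is below a small constant. Then (16), (10) and $\mathbb Exx^\top\succeq\Sigma$ show that Condition 3.2 holds. These designs are centered in linear and logistic regression, and they are Gaussian in linear regression.

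For orthogonal unit vectors $u,v$ and $|r|\le1/2$, write

$$\mathsf P[u,v,r,b]=\mathsf P\big(b(v-ru),\ I_p+r(uv^\top+vu^\top)\big).$$

Under this law, $\mathbb E(x\mid y)=\tilde y\,b(1-r^2)v$ and $y\sim\nu_{b^2(1-r^2)}$. Thus the direction $u$ has regression coefficient $-br$, although $u^\top x$ is independent of $y$.

**Lemma B.1.** *Let $u,u',v,v'$ have norms at most one, with $u,u'$ supported in one set of coordinates and $v,v'$ in a disjoint set. Put $\omega=u^\top u'$ and $\omega'=v^\top v'$. For $|r|\le1/2$ and $z\in\mathbb R$, let $\mathcal L_{u,v}$ be the density of $N(zv,I_p+r(uv^\top+vu^\top))$ relative to $N(0,I_p)$. Then*

$$\mathbb E_{N(0,I_p)}[\mathcal L_{u,v}\mathcal L_{u',v'}]=\frac1{1-r^2\omega\omega'}\exp\Big(\frac{z^2\omega'}{1-r^2\omega\omega'}\Big).$$

*Proof.* First take unit vectors. The density $\mathcal L_{u,v}$ depends only on $(u^\top x,v^\top x)$. It is square-integrable because the covariance has eigenvalues below two. Under the law with this density,

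$$\mathbb E\exp\{a\,u^\top x+b\,v^\top x-(a^2+b^2)/2\}=\exp(rab+zb).$$

Comparing coefficients gives the Hermite expansion

$$\mathcal L_{u,v}=\sum_{i,l\ge0}\frac{r^iz^l}{i!\,l!}\,\mathrm{He}_i(u^\top x)\,\mathrm{He}_{i+l}(v^\top x).$$

Under $N(0,I_p)$ the two sets of coordinates are independent, and $\mathbb E[\mathrm{He}_i(u^\top x)\mathrm{He}_{i'}(u'^\top x)]=i!\,\omega^i\,\mathbb 1(i=i')$. The inner product is therefore

$$\sum_{l\ge0}\frac{(z^2\omega')^l}{l!}\sum_{i\ge0}\binom{i+l}{i}(r^2\omega\omega')^i.$$

The inner sum equals $(1-r^2\omega\omega')^{-l-1}$, which gives the formula. For shorter vectors, absorb the norms into $r$ and $z$ in each of the two expansions. The resulting series is the same. ∎

Set $z=\tilde y\,b(1-r^2)$ and integrate over $y$ using (16). For small $b$ and $\omega,\omega'\in[0,1]$, the inner product for one observation is at most

$$\exp\{C(r^2\omega+b^2)\omega'\}. \tag{17}$$

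In Sections B.2 and B.3, let $\mathcal A$ and $\mathcal B$ be disjoint subsets of $\{2,\dots,p\}$ of size $p'=\lfloor(p-1)/2\rfloor$. A *random flat $q$-sparse vector* in one of these sets is $q^{-1/2}\mathbf 1_S$, where $S$ is a uniformly chosen $q$-subset. By Hoeffding's (1963, Theorem 4) comparison with sampling with replacement, the overlap $J$ of two independent such subsets satisfies

$$\mathbb E\,a^J\le\exp(q^2a/p')\qquad\text{for }a\ge1. \tag{18}$$

Given mixtures $P_\pm$ built from these laws, $Q$ denotes the law with the same response distribution and with independent $N(0,I_p)$ covariates. In each construction, the response distribution depends neither on the sign nor on the random vectors.

### B.2 Proof of Theorem 4.2

The upper bound is Theorem 4.1 with $t=s$. For the lower bound we use the mixture method, as in Cai and Guo (2017).

Suppose $P_\pm$ are mixtures of laws in $\Theta(s,h)$ with $\beta_1=\pm D$, at total variation distance at most $1/2-\alpha$. Under $P_+$, a valid interval contains both $D$ and $-D$ with probability at least $1/2-\alpha$. Its maximal length is then at least $(1-2\alpha)D$. We give one such pair for each term of $\rho_*$. Below, $c$ is a sufficiently small constant.

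*The term $n_0^{-1/2}$.* Use $N(0,I_p)$ designs, $\beta=\pm cn_0^{-1/2}e_1$, and $w^{(k)}=0$ for $k\ge1$. The Kullback–Leibler divergence is at most $2C_\psi c^2$, and Pinsker's inequality applies.

For the other two terms, let $u$ be a random flat vector in $\mathcal A$ and give the target the law $\mathsf P[e_1,u,\mp g,b]$. Then

$$\beta=bu\pm gb\,e_1. \tag{19}$$

*The term $T$.* Let $u$ be $(h-1)$-sparse and $g=b=c\sqrt T$. Give every auxiliary study the law $\mathsf P(0,I_p)$. The contrasts are $h$-sparse. By (17),

$$1+\chi^2(P_\pm,Q)\le\mathbb E\exp\{Cn_0(g^2+b^2)J/(h-1)\}\le\mathbb E\,p^{\epsilon J/2}.$$

*The term $\kappa\sqrt U$.* Let $u$ be $(s-1)$-sparse, $g=c\kappa$ and $b=c\sqrt U$. Give every auxiliary study the law $\mathsf P[e_1,u,0,b]$. Then $w^{(k)}=bu$, so each contrast has one nonzero entry. By (17),

$$1+\chi^2(P_\pm,Q)\le\mathbb E\exp\{C(n_0g^2+Nb^2)J/(s-1)\}\le\mathbb E\,p^{\epsilon J/2}.$$

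In both cases, (18) and $s^2\le p^{1-\epsilon}$ give $\chi^2(P_\pm,Q)\le Cp^{-\epsilon/2}$. So $P_+$ and $P_-$ are sufficiently close. The separation $D=gb$ equals $c^2T$ in the first case and $c^2\kappa\sqrt U$ in the second. ∎

### B.3 Proof of Theorem 5.1

*Construction.* Let $u$ be a random flat $(s-1)$-sparse vector in $\mathcal A$, with support $S$. Let $v_1,\dots,v_K$ be random flat $(h-1)$-sparse vectors in $\mathcal B$. All these vectors are independent. For a small constant $c$, set

$$g=c\kappa,\qquad \mu=c\sqrt T,\qquad \theta=c\Big(1\wedge\sqrt{sT/t}\Big),\qquad b=\mu\theta.$$

Give the target the law $\mathsf P[e_1,u,\mp g,b]$, and give study $k$ the law $\mathsf P[u,v_k,-\theta,\mu]$. Then $\beta$ is as in (19), and $w^{(k)}=bu+\mu v_k$. The contrast $\mu v_k\mp gb\,e_1$ is $h$-sparse, and $\beta_1=\pm c^3\Gamma_t$.

*Projection.* Fix the sign. Write $\vartheta=(u,v_1,\dots,v_K)$, let $\mathcal L_\vartheta$ be the likelihood ratio to $Q$, and put $\mathcal L=\mathbb E_\vartheta\mathcal L_\vartheta$.

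For $I\subseteq\mathcal A$, let $E_I$ denote conditional expectation under $Q$ given the responses, the columns outside $\mathcal A$, and the columns in $I$. Under $Q$ the columns are independent of one another and of the responses. Hence the operators

$$\Pi_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}E_{I'}$$

are the mutually orthogonal projections of the Hoeffding decomposition. The range of $\Pi=\sum_{|I|\le t}\Pi_I$ contains every statistic of coordinate degree at most $t$.

By Gaussian marginalization, $E_I\mathcal L_\vartheta$ is obtained from $\mathcal L_\vartheta$ by replacing $u$ with $u_I$ in the conditional means and covariances. In particular, $\Pi_I\mathcal L_\vartheta=0$ unless $I\subseteq S$. For an independent copy $\vartheta'$, it follows that

$$\langle\Pi\mathcal L_\vartheta,\Pi\mathcal L_{\vartheta'}\rangle_Q=\sum_{\substack{I\subseteq S\cap S'\\|I|\le t}}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\langle E_{I'}\mathcal L_\vartheta,E_{I'}\mathcal L_{\vartheta'}\rangle_Q.$$

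*Bounding the sum.* Let $J=|S\cap S'|$, and let $J_k$ be the overlap of the supports of $v_k$ and $v_k'$. The sum has at most $3^J$ terms. In each of them, $u_{I'}^\top u'_{I'}\le(J\wedge t)/(s-1)$. By (17), each inner product is nonnegative and at most

$$\exp\Big\{Cn_0(g^2+b^2)\frac J{s-1}+Cn_0\Big(\frac{\theta^2t}{s-1}+\mu^2\Big)\sum_{k=1}^K\frac{J_k}{h-1}\Big\}.$$

We have $n_0(g^2+b^2)\le2c^2s\log p$ and $\theta^2t/(s-1)+\mu^2\le3c^2T$. For small $c$, the last display is therefore at most $p^{(\epsilon/2)(J+\sum_kJ_k)}$. The overlaps are independent, so (18) gives

$$\|\Pi\mathcal L\|_Q^2\le\exp\{(3s^2+Kh^2)p^{\epsilon/2}/p'\}\le1+Cp^{-\epsilon/2}.$$

Now $\mathbb E_{P_\pm}F-\mathbb E_QF=\langle F-\mathbb E_QF,\Pi\mathcal L-1\rangle_Q$ and $\|\Pi\mathcal L-1\|_Q^2=\|\Pi\mathcal L\|_Q^2-1$. The Cauchy–Schwarz inequality proves the first claim.

*Logistic regression.* Here $\tilde y^2=1/4$, so $\nu_\tau=\nu$. Thus $Q$ belongs to $\Theta(s,h)$, with all coefficients zero. If $F$ has root mean squared error at most $r$ throughout $\Theta(s,h)$, then

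$$c^3\Gamma_t\le|c^3\Gamma_t-\mathbb E_{P_+}F|+|\mathbb E_{P_+}F-\mathbb E_QF|+|\mathbb E_QF|\le3r.\qquad∎$$

### B.4 Proof of Theorem 5.2

Suppose such a procedure exists. Theorem 4.2 forces $\rho_*\lesssim n^{-\epsilon}\rho_1$, so $\rho_1\le2\kappa\sqrt T$ for large $n$. The maximal length is then at most $2n^{-\epsilon}\kappa\sqrt T$.

Take a planted clique instance with

$$r=h,\qquad d=\lceil h^2n^{\epsilon/4}\rceil,\qquad G=(s-1)+K(h-1),\qquad l=\lfloor(p-1)/G\rfloor.$$

These parameters meet the requirements of Condition 5.1. Identify its columns with the coordinates $2,\dots,Gl+1$. Let $\mathcal A$ be the union of $s-1$ groups, and divide the other groups into sets $\mathcal B_1,\dots,\mathcal B_K$ of $h-1$ groups each.

Under the alternative, let $\mathcal R$ and $\mathcal C$ be the planted rows and columns. Each group has exactly one planted column, so

$$u=\mathbf 1_{\mathcal C\cap\mathcal A}/\sqrt{s-1},\qquad v_k=\mathbf 1_{\mathcal C\cap\mathcal B_k}/\sqrt{h-1}$$

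are unit vectors. Below, "noise" means an array of independent standard normal variables. Steps 1 and 2 use the Gaussianization, cloning and rotation devices of Ma and Wu (2015) and Brennan et al. (2018).

*Step 1: Gaussian entries.* Let $a_0=1/\log p$, and let $\varphi_a$ be the $N(a,1)$ density. Replace each one by a draw from $\varphi_{a_0}$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_{a_0})_+$, using rejection sampling.

The negative part of $2\varphi_0-\varphi_{a_0}$ has mass at most $e^{-c\log^2p}$. So a fair bit is mapped to within this total variation distance of $N(0,1)$. There are only polynomially many entries. Up to total variation $o(1)$, we therefore obtain

$$Y=a_0\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal C}^\top+\text{noise}$$

under the alternative, and pure noise under the null.

*Step 2: a mean vector and a factor matrix.* With fresh noise $W$, put $Y_\pm=(Y\pm W)/\sqrt2$. These two matrices have independent noise. Let $\xi=Y_+^\top\mathbf 1/\sqrt d$. Let $\Xi$ consist of the first $Kn$ rows of $OY_-$, where $O$ is an independent Haar orthogonal matrix. Under the alternative,

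$$\xi=a\mathbf 1_{\mathcal C}+\text{noise},\qquad \Xi=\frac a{\sqrt h}\,f\,\mathbf 1_{\mathcal C}^\top+\text{noise},\qquad a=\frac{a_0h}{\sqrt{2d}}\asymp\frac{n^{-\epsilon/8}}{\log p}.$$

Here $f$ consists of the first $Kn$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$. It is independent of the noise and of $\mathcal C$. By Diaconis and Freedman (1987), its total variation distance from $N(0,I_{Kn})$ is $O(Kn/d)$. This is $o(1)$ because $Kn\le h^2$, so we may treat $f$ as standard normal. Under the null, $\xi$ and $\Xi$ are pure noise.

Let $\Xi_k$ be the $k$-th block of $n$ rows of $\Xi$.

*Step 3: the studies.* For a small constant $c$, set

$$\theta=ca,\qquad \mu=ca\sqrt{h/n},\qquad g=ca\big(1\wedge\sqrt{s/n}\big),\qquad b=\frac{\mu\theta^2}{1+2\theta^2}.$$

Independently draw a uniform sign $\sigma$, the first target column $X_1\sim N(0,I_n)$, target responses from $\nu_{b^2}$, and auxiliary responses from $\nu_{\mu(\mu-b)}$. These response laws are Gaussian or Bernoulli.

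By (16), with probability $1-o(1)$ the vector $X_1$ and all response vectors $\tilde y^{(k)}$ have norm at most $C\sqrt n$. If this fails, accept the null.

Define a linear map $\mathcal M$ from $(\xi,\Xi)$ to the array of all remaining covariate entries. Subscripts $\mathcal A$ and $\mathcal B_k$ select coordinates or columns. The nonzero blocks of the output are:

$$\begin{aligned}
&\text{target, columns }\mathcal A:&&\frac{(b\tilde y^{(0)}-\sigma gX_1)\,\xi_{\mathcal A}^\top}{a\sqrt{s-1}},\\
&\text{study }k,\text{ columns }\mathcal A:&&\frac{\theta\sqrt h\;\Xi_{k,\mathcal A}}{a\sqrt{s-1}},\\
&\text{study }k,\text{ columns }\mathcal B_k:&&\frac{\mu\,\tilde y^{(k)}\xi_{\mathcal B_k}^\top-\theta\sqrt h\;\Xi_{k,\mathcal B_k}}{a\sqrt{h-1}}.
\end{aligned}$$

The blocks read disjoint parts of the input, and each has operator norm at most one when $c$ is small. Thus $\|\mathcal M\|_{op}\le1$.

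Output $\mathcal M(\xi,\Xi)$ plus an independent centered Gaussian array with covariance $\mathrm{Id}-\mathcal M\mathcal M^\top$. Given $\sigma$, $X_1$, the responses, $f$ and $\mathcal C$, the output equals its conditional mean plus standard noise. The construction runs in polynomial time and does not use $\mathcal R$ or $\mathcal C$.

*Step 4: the resulting law.* Under the null, the remaining covariate entries are pure noise, so the data are independent of $\sigma$.

Under the alternative, condition on $\mathcal C$ and $\sigma$. Up to total variation $o(1)$, the observations are independent. In study $k$ they satisfy

$$x=\mu\tilde y\,v_k+\theta f_i(u-v_k)+\text{noise},\qquad f_i\sim N(0,1).$$

The covariance of $x$ given $y$ is $\Sigma_k=I_p+\theta^2(u-v_k)(u-v_k)^\top$. Put

$$w^{(k)}=\Sigma_k^{-1}\mu v_k=bu+(\mu-b)v_k.$$

Then $(w^{(k)})^\top\Sigma_kw^{(k)}=\mu(\mu-b)$, so this study has law $\mathsf P(w^{(k)},\Sigma_k)$.

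In the target, $x=b\tilde y\,u+(I_p-\sigma g\,ue_1^\top)z$ with $z\sim N(0,I_p)$. Let $\Sigma_0$ be the covariance of $x$ given $y$, and put

$$\beta=\Sigma_0^{-1}bu=bu+\sigma gb\,e_1.$$

Then $\beta^\top\Sigma_0\beta=b^2$, so the target has law $\mathsf P(\beta,\Sigma_0)$.

The vector $\beta$ is $s$-sparse, and each contrast $(\mu-b)v_k-\sigma gb\,e_1$ is $h$-sparse. By Section B.1, the joint law belongs to $\Theta(s,h)$. Moreover,

$$|\beta_1|=gb\asymp a^4\big(1\wedge\sqrt{s/n}\big)\sqrt{h/n}\ \gtrsim\ \frac{n^{-\epsilon/2}\kappa\sqrt T}{\log^5p}.$$

Since $\log p\lesssim\log n$, the expected length of the interval is $o(gb)$.

*Step 5: the test.* Compute the interval from the constructed data. Reject the null if it contains $\sigma gb$ but not $-\sigma gb$.

Under the alternative, validity and Markov's inequality give a rejection probability of at least $1-\alpha-o(1)$. Under the null, independence from $\sigma$ gives a rejection probability of at most $1/2+o(1)$. The two error probabilities sum to at most $1/2+\alpha+o(1)$. Since $\alpha<1/2$, this contradicts Condition 5.1. ∎
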